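# A Short Proof of the Mismatch Threshold for Parametric Resonance in Primal-Dual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primal-dual learner can become unstable when its two updates see different periodic modulations of the constraint sensitivity. The main theorem of Baelde (2026) locates this instability: at twice the natural frequency, and to first order, it sets in when the mismatch exceeds four times the reduced damping. We give a short, self-contained proof that works on the recursion itself. In the eigencoordinate of the unmodulated loop the damping factors out exactly. A geometric sum then shows that one forcing period acts as a diagonal matrix, up to second order, and the exponent is read off its larger entry. The proof uses no differential equation, envelope ansatz, averaging theorem or Bessel function. It also bounds the remainder and allows a forcing period that is not an integer.

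## 1 Introduction

A Lagrangian learner for a constrained Markov decision process reads its constraint twice. The policy update differentiates an estimate of the constraint, and the multiplier update integrates a measurement of it. In a periodic environment the two signals may be modulated to different depths. Baelde (2026, Theorem 1) shows that, near an active saddle, the difference $h$ between these depths drives a parametric resonance. For a loop with natural frequency $w$ and damping rate $\sigma$, forced at frequency $2w$, the growth rate per step is $w|h|/4-\sigma$ to first order.

The original proof has two parts. The first passes to continuous time, eliminates the multiplier to obtain a Hill equation, and derives an envelope equation in which two forcing terms partly cancel. The second returns to the recursion and computes the mean of its two exponents from a determinant. It obtains their splitting by moving to the frame of the modulated phase, expanding in Bessel functions and averaging.

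Most of this work can be avoided by a choice of coordinate. After rescaling the state to $(x,y)$, the original proof uses $x+iy$, in which the damping couples the state to its complex conjugate. We use $x+qy$, where the unit complex number $q$ makes the unmodulated step a multiplication by its eigenvalue. The proof then has three steps.

- **(R1) Exact removal of the damping** (Section 4). The eigenvalue has modulus $e^{-\sigma}$, which accounts for the term $-\sigma$.
- **(R2) One forcing period** (Lemma 1). In a uniformly rotating frame the modulation contributes three terms. Two oscillate and cancel over a period. The third is $wh/4$ times complex conjugation, which is a diagonal real matrix.
- **(R3) Many periods** (Lemma 2). A product of matrices close to a fixed diagonal matrix grows at nearly the rate of its larger entry. This accounts for the term $w|h|/4$.

Like the original theorem, the result concerns the scalar linearized recursion with the projection of the multiplier inactive. Its complete proof is Section 4 together with Appendices A.1 and A.2. Proposition 1 is a complement that the proof does not use.

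## 2 Related work

Primal-dual gradient dynamics go back to Arrow et al. (1958), and their reading as a damped oscillator to Platt and Barr (1988). Banman et al. (2022) find parametric resonance in another learning rule, momentum SGD under covariate shift. The model with two constraint signals, the threshold and the rescaling (4) below are due to Baelde (2026). We know of no other earlier proof of that theorem. Its Bessel computation also yields a formula for a large common modulation depth, which is not part of the theorem and which we do not recover.

For the damped Mathieu differential equation the corresponding threshold is classical, and is usually derived by harmonic balance or multiple scales (Landau and Lifshitz, 1976, §27; Nayfeh and Mook, 1979). Tao and Owhadi (2013) prove error bounds on long finite time intervals for periodically perturbed linear differential equations. Their §1.3 also recalls the standard first-order expansion of the period map, whose discrete form we use in (R2). To obtain the present theorem from these results one would still have to treat the two modulation channels and the discretization. The latter matters at leading order, since it changes the damping by the factor $1-\alpha c^2/a$ in (10).

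The closest technique comes from spectral theory. Measuring a solution against a complex solution of the unperturbed equation is the idea behind the Prüfer variables of Kiselev et al. (1999). Simonov (2012, §3) applies such a variation of parameters to the discrete Wigner–von Neumann potential and isolates a resonant term of the same form as ours. He disposes of the other terms with a discrete Levinson theorem and a Harris–Lutz transformation, using the decay of the potential. Our modulation does not decay, and we finish with the invariant-cone argument familiar from hyperbolic dynamics (Katok and Hasselblatt, 1995). These devices are standard. The contribution is to combine them into a short proof of the threshold, in which no outside result is invoked.

## 3 Setup

### 3.1 The recursion, with two constraint signals

Let $a>0$ be the curvature of the objective, $c>0$ the constraint sensitivity, and $\eta,\alpha>0$ the primal and dual step sizes. The deviation $(\theta_t,\lambda_t)$ from the saddle evolves by the step matrix

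$$
M_t=\begin{pmatrix}1-\eta a&-\eta c\,(1+\varepsilon_\theta s_t)\\ \alpha c\,(1+\varepsilon_\lambda s_t)&1\end{pmatrix},\qquad s_t=\sin\omega t. \tag{1}
$$

The *mismatch* is $h=\varepsilon_\lambda-\varepsilon_\theta$. The *exponent* of the loop is

$$
\mu=\limsup_{T\to\infty}\frac1T\log\|M_{T-1}\cdots M_0\|, \tag{2}
$$

and the loop is destabilized when $\mu>0$. The exponent does not depend on the norm or on a fixed linear change of coordinates. When $M_t$ is periodic, $\mu$ is the leading Floquet exponent per step.

The natural frequency (written $\tilde\omega_0$ by Baelde), the damping rate and the reduced damping are

$$
w=c\sqrt{\eta\alpha},\qquad \sigma=-\tfrac12\log(1-\eta a+w^2),\qquad \zeta=\sigma/w. \tag{3}
$$

### 3.2 The small parameters

We expand in

$$
\varepsilon=|\varepsilon_\theta|+|\varepsilon_\lambda|\qquad\text{and}\qquad\delta=|\zeta|+w.
$$

*Small* means below a suitable absolute constant, and $\delta$ is small throughout. Every constant in $O(\cdot)$ is absolute, and in particular independent of $t$. We identify $\mathbb C$ with $\mathbb R^2$. For a real-linear map, $O(\cdot)$ refers to the operator norm.

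## 4 The linearized loop

Put $x=\sqrt\alpha\,\theta$, $y=\sqrt\eta\,\lambda$ and $\gamma=\eta a/(2w)$. The recursion becomes

$$
x_{t+1}=(1-2\gamma w)x_t-w(1+\varepsilon_\theta s_t)y_t,\qquad y_{t+1}=y_t+w(1+\varepsilon_\lambda s_t)x_t. \tag{4}
$$

By (3), $2\gamma w=1-e^{-2\sigma}+w^2\le2\sigma+w^2$, so $0<\gamma\le\delta$. Define

$$
q=\gamma+i\sqrt{1-\gamma^2},\qquad \nu=1-w\bar q,\qquad z_t=x_t+qy_t.
$$

Since $q+\bar q=2\gamma$ and $q\bar q=1$, we have $1-2\gamma w+qw=\nu$ and $q-w=q\nu$. Adding $q$ times the second equation of (4) to the first therefore gives the exact identity

$$
z_{t+1}=\nu z_t+ws_t\,(q\varepsilon_\lambda x_t-\varepsilon_\theta y_t). \tag{5}
$$

Here $|\nu|^2=1-2\gamma w+w^2=e^{-2\sigma}$. Thus $\nu=e^{-\sigma+i\omega_0}$, where

$$
\omega_0=\arctan\frac{w\sqrt{1-\gamma^2}}{1-\gamma w}=w\big(1+O(\delta^2)\big) \tag{6}
$$

is the exact frequency of the unmodulated recursion. We write $\Delta=\omega/2-\omega_0$ for the detuning.

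## 5 The parametric channel

Remove the decay and rotate at half the forcing frequency by setting

$$
u_t=e^{(\sigma-i\omega/2)t}z_t.
$$

Since $|u_t|=e^{\sigma t}|z_t|$, the recursion for $u_t$ has exponent exactly $\mu+\sigma$.

**Lemma 1 (One forcing period).** *Let $\delta$ and $\tau=\varepsilon+|\Delta|/w$ be small, and let $N=\lceil2\pi/\omega\rceil$. Then $Nw$ lies between two positive absolute constants, and for every $t$ the real-linear map $u_t\mapsto u_{t+N}$ equals*

$$
I+NK+O(\tau^2+\varepsilon\delta),\qquad\text{where}\quad Ku=-i\Delta u+\frac{wh}{4}\,\bar u. \tag{7}
$$

Only the mismatch appears in $K$. In (5), to leading order, the sum of the two depths multiplies $z$ and their difference multiplies $\bar z$. The rotation leaves the coefficient of the first term oscillating, and gives that of the second a nonzero mean. The computation is in Appendix A.1.

For an integer period and $\Delta=0$, the map (7) is the same in every period, with eigenvalues $1\pm Nwh/4$ up to second order. This already gives the threshold. For a general period the remainder varies with $t$, and the following lemma takes the place of the eigenvalues.

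**Lemma 2 (Nearly diagonal products).** *Give $\mathbb R^2$ the maximum norm. If $d_1\ge d_2\ge3\beta\ge0$ and $\|B_n-\operatorname{diag}(d_1,d_2)\|\le\beta$ for all $n$, then*

$$
(d_1-3\beta)^n\le\|B_n\cdots B_1\|\le(d_1+\beta)^n.
$$

Together the two lemmas give Theorem 1 of Baelde (2026), with a bound on its remainder. Lemma 2 and the theorem are proved in Appendix A.2.

**Theorem 1 (Narrowband mismatch threshold).** *Let $\varepsilon$, $\delta$ and $|\Delta|/w$ be small. The exponent of (1) is*

$$
\mu=\frac{|\varepsilon_\lambda-\varepsilon_\theta|}{4}\,w-\sigma+O\big(w\varepsilon(\varepsilon+\delta)+|\Delta|\big). \tag{8}
$$

*At $\omega=2w$, and also at $\omega=2\omega_0$, the remainder is $O\big(w(\varepsilon+\delta)^2\big)$. At either frequency, for an absolute constant $C$,*

$$
\mu>0\ \text{ if }\ |h|>4\zeta+C(\varepsilon+\delta)^2,\qquad \mu<0\ \text{ if }\ |h|<4\zeta-C(\varepsilon+\delta)^2. \tag{9}
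$$

*In terms of the step sizes, the threshold is*

$$
4\zeta=\frac{2a}{c}\sqrt{\frac\eta\alpha}\Big(1-\frac{\alpha c^2}{a}\Big)+O\big(\eta\,|a-\alpha c^2|\,|\zeta|\big). \tag{10}
$$

The original statement names the depths and $\zeta$ as its small parameters, and its proof also discards terms of relative size $O(w)$. Including $w$ in $\delta$ records that assumption. Moreover, when the unmodulated loop is stable, that is when $\alpha c^2<a$, the inequality $\eta(a-\alpha c^2)=1-e^{-2\sigma}\le2\sigma$ gives

$$
w\le\frac{2\alpha c^2}{a-\alpha c^2}\,\zeta.
$$

So $\delta$ is of the order of $\zeta$ whenever $\alpha c^2/a$ stays away from $1$. The remainder in (9) is then of second order in the depths and $\zeta$ alone. The reference operating point of Baelde (2026) has $\alpha c^2/a=0.1$.

The original theorem places $\omega$ in a window of width $O(\zeta w)$ around $2w$ and evaluates the exponent at its centre. Lemma 1 holds on the whole window and gives the exponent there too (Appendix A.3).

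**Proposition 1 (Profile of the tongue).** *Under the hypotheses of Lemma 1,*

$$
\mu=-\sigma+\operatorname{Re}\sqrt{(wh/4)^2-\Delta^2}+O\big(w\tau\sqrt{\tau+\delta}\big).
$$

**Remark 1 (The role of $w$).** One cannot replace $\delta$ by $\zeta$ in (9) uniformly as $\alpha c^2/a\to1$. Let $w\to0$ with $\zeta=w^2/100$, $\varepsilon_\theta=0$, $\varepsilon_\lambda=10\zeta$ and $\omega=2w$. Then $\gamma=w/2+O(w^2)$, and expanding the arctangent in (6) gives $|\Delta|=w^3/24+O(w^4)$. This exceeds $wh/4=w^3/40$. Proposition 1 yields $\mu=-w^3/100+O(w^{7/2})<0$, although $h=10\zeta$.

## 6 Conclusion

The two terms of the exponent have separate origins. The term $-\sigma$ comes exactly from the modulus of the unmodulated eigenvalue. The term $w|h|/4$ comes from the only part of the modulation that does not oscillate in the rotating frame. Once they are separated, the threshold follows by multiplying out one period. The argument needs small depths and weak damping, and it does not address broadband forcing or an active projection.

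## A Deferred proofs

### A.1 One forcing period

*Proof of Lemma 1.* By (6), $\omega=2w\big(1+O(\delta^2+\tau)\big)$, which gives the claim about $Nw$.

Since $q=i+O(\delta)$, we have $x=\operatorname{Re}z+O(\delta|z|)$ and $y=\operatorname{Im}z+O(\delta|z|)$. Hence

$$
q\varepsilon_\lambda x-\varepsilon_\theta y=\tfrac i2\big[(\varepsilon_\lambda+\varepsilon_\theta)z+h\bar z\big]+O(\varepsilon\delta|z|).
$$

Insert this in (5) and multiply by $e^{(\sigma-i\omega/2)(t+1)}$. We have $e^{\sigma-i\omega/2}\nu=e^{-i\Delta}$, $e^{\sigma-i\omega/2}=1+O(\delta)$ and $2ie^{-i\omega t}\sin\omega t=1-e^{-2i\omega t}$, so

$$
u_{t+1}=e^{-i\Delta}u_t+\frac{iw}{2}(\varepsilon_\lambda+\varepsilon_\theta)\sin(\omega t)\,u_t+\frac{wh}{4}\big(1-e^{-2i\omega t}\big)\bar u_t+O(w\varepsilon\delta|u_t|). \tag{11}
$$

Write this as $u_{t+1}=(I+G_t)u_t$, where $G_t$ is real-linear and $G_t=O(w\tau)$.

Let $S=O(\tau)$ be the sum of the norms of $G_t,\dots,G_{t+N-1}$. When the product of the $N$ steps is multiplied out, the terms of degree two or more have total norm at most $e^S-1-S=O(\tau^2)$. Thus

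$$
(I+G_{t+N-1})\cdots(I+G_t)=I+\sum_{j=t}^{t+N-1}G_j+O(\tau^2).
$$

To evaluate the sum, write $N\omega=2\pi+\varphi$ with $0\le\varphi<\omega$. For $m=1,2$, the geometric series gives

$$
\Big|\sum_{j=t}^{t+N-1}e^{\pm im\omega j}\Big|=\frac{\sin(m\varphi/2)}{\sin(m\omega/2)}\le1.
$$

The terms of (11) containing $\sin\omega t$ and $e^{-2i\omega t}$ therefore contribute $O(w\varepsilon)=O(\varepsilon\delta)$ to the sum. The other terms contribute $NK+O(N\Delta^2+Nw\varepsilon\delta)=NK+O(\tau^2+\varepsilon\delta)$. $\square$

### A.2 The narrowband mismatch threshold

*Proof of Lemma 2.* The upper bound holds because $\|B_n\|\le d_1+\beta$. For the lower bound, if $d_1-d_2<2\beta$, then every vector satisfies $\|B_nv\|\ge(d_2-\beta)\|v\|\ge(d_1-3\beta)\|v\|$. Otherwise, whenever $|v_1|\ge|v_2|$, the image $v'=B_nv$ satisfies

$$
|v_1'|\ge(d_1-\beta)|v_1|\ge(d_2+\beta)|v_1|\ge|v_2'|.
$$

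Iterating from $v=(1,0)$ gives $\|B_n\cdots B_1\|\ge(d_1-\beta)^n$. $\square$

*Proof of Theorem 1.* Put $k=w|h|/4$ and $R=\varepsilon(\varepsilon+\delta)+|\Delta|/w$. Then $Nk=O(\varepsilon)$, while $N|\Delta|$ and $\tau^2+\varepsilon\delta$ are $O(R)$. Complex conjugation has matrix $\operatorname{diag}(1,-1)$. By Lemma 1, after exchanging the two coordinates if $h<0$, every block of $N$ steps acts on $u$ as

$$
\operatorname{diag}(1+Nk,\;1-Nk)+O(R).
$$

An incomplete final block is $I+O(\tau)$ and does not affect the exponent. Lemma 2 now gives

$$
\mu+\sigma=\frac1N\log\big(1+Nk+O(R)\big)=k+O(wR),
$$

which is (8).

At $\omega=2\omega_0$ we have $\Delta=0$, and at $\omega=2w$ we have $\Delta=O(w\delta^2)$ by (6). In both cases $4\mu/w=|h|-4\zeta+O\big((\varepsilon+\delta)^2\big)$, which gives (9).

Finally, let $b=\eta(a-\alpha c^2)=1-e^{-2\sigma}$. Then $2\sigma=b+O(|b\sigma|)$, so $4\zeta=2b/w+O(|b\zeta|)$. This is (10). $\square$

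### A.3 The profile of the tongue

*Proof of Proposition 1.* If $\tau=0$, then (5) gives $\mu=-\sigma$. Otherwise put $\beta=\tau(\tau+\delta)$, so that $\tau^2\le\beta\le\tau$. In the real basis $(1+i,\,1-i)$, Lemma 1 says that every block is

$$
I+\begin{pmatrix}0&p_-\\p_+&0\end{pmatrix}+O(\beta),\qquad p_\pm=N\Big(\frac{wh}{4}\pm\Delta\Big)=O(\tau).
$$

If either of $p_\pm$ has modulus below $\beta$, replace it by $\beta$. The remainder stays $O(\beta)$. The product $P=p_+p_-$ changes by $O(\tau\beta)$, so $\operatorname{Re}\sqrt P$ changes by $O(\sqrt{\tau\beta})$.

Now change basis by $\operatorname{diag}(\sqrt{|p_-|},\sqrt{|p_+|})$, which has condition number $O(\sqrt{\tau/\beta})$. Both off-diagonal entries acquire modulus $\sqrt{|P|}$, and the remainder becomes $O(\sqrt{\tau\beta})$.

If $P>0$, an orthogonal change of basis turns the main term into $\operatorname{diag}(1+\sqrt P,\,1-\sqrt P)$, and Lemma 2 applies. If $P<0$, the main term is a rotation multiplied by $\sqrt{1+|P|}=1+O(\tau^2)$, so each block multiplies every Euclidean length by $1+O(\sqrt{\tau\beta})$. In both cases

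$$
N(\mu+\sigma)=\operatorname{Re}\sqrt P+O\big(\sqrt{\tau\beta}\big).
$$

Restoring the original value of $P$ and dividing by $N$ proves the claim. $\square$
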